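\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ccom}{\mathcal{C}^{\textnormal{com}}}
\newcommand{\Cind}{\mathcal{C}^{\textnormal{ind}}}
\newcommand{\RLS}{\mathcal{R}_{\textnormal{LS}}}
\newcommand{\Rml}{\mathcal{R}_{\textnormal{ml}}}
\newcommand{\Hb}{H_{\textnormal{b}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Uncoded Memory on Two-User Multiple-Access Channels with
Strictly-Causal State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive an inner bound for the two-user discrete memoryless
multiple-access channel whose IID state is revealed strictly causally to
both encoders. It contains the bound of Lapidoth and Steinberg and can
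exceed it by an arbitrary amount: for every $\epsilon>0$ there is a
channel on which their bound allows only sum-rates below $\epsilon$,
whereas the new bound attains the capacity region, whose sum-rate is
above $1/\epsilon$. When the auxiliary alphabets range over all finite
sets, the closure of the bound is the capacity region of every channel in
this class. We have no bound on the sizes of these alphabets, so this
does not yield an algorithm for computing the region.

For two independent states, one per encoder, a similar bound is tight in
the same sense. With one bit of memory per encoder it can already exceed
the bound of Li, Simeone, and Yener.
\end{abstract}

\section{Introduction}

The past of an independent and identically distributed (IID) state
sequence adds nothing to the capacity of a single-user memoryless
channel. Lapidoth and Steinberg found that it does help on the
multiple-access channel (MAC), both when the encoders observe the same
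state \cite{LS10a} and when they observe independent states \cite{LS10b}.
As they do, we call these the single-state and the double-state
scenarios.

The best general inner bounds that we know of are that of \cite{LS11},
\cite{LS13} for a single state and that of Li, Simeone, and Yener
\cite{LSY} for two. Zaidi and Shamai \cite{ZS} treat degraded message
sets, and Lapidoth and Ni \cite{LN} solve a causal variant in which the
receiver must also recover the state. In the schemes behind all these
bounds, the past influences a block only through message indices that
carry descriptions of it.

Here each encoder also keeps a memory that acts on its later inputs
symbol by symbol and that the receiver never decodes. The resulting
single-state bound (Theorem~\ref{thm:main}) contains that of \cite{LS11}.
On the binary switch channel of \cite{LS13} it raises the sum-rate from
below $0.514$ to $0.535$ bits. On a second family of channels it attains
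the capacity region, whose sum-rate tends to infinity, while the sum-rate
of \cite{LS11} tends to zero. The latter remains true if \cite{LS11} is
applied to adaptive strategies of any fixed length. For two states we
obtain a similar bound, and a small example on which it attains the
capacity region and \cite{LSY} does not.

Both bounds become tight, after closure, when their auxiliary alphabets
range over all finite sets. This converse is elementary, since it stores
a whole code in the auxiliaries, and it gives no cardinality bound. The
substance lies in the achievability and in the examples.

Several ingredients are borrowed. Stationary Block-Markov schemes go back
to Han \cite{Han}, and they were combined with hybrid coding \cite{MLK}
in \cite{WAL}. A forward recursion at the encoder and backward recursions
at the receivers, tied by a stationarity condition, are used in \cite{BC}
to characterize the capacity region of the broadcast channel. Our
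condition~\eqref{eq:stat} is that device. (See \cite{CTLi} for
characterizations by first-order formulas.) We use the long messages and
joint decoding of noisy network coding \cite{NNC}, \cite{LSY}, and the
random-binning method of \cite{OSRB}. In two examples the channel
computes a function for the receiver, as in \cite{NG}.

Throughout, alphabets are finite, logarithms are to base two, rates are
nonnegative, and there are no cost constraints. The binary entropy
function is $\Hb$.

\subsection{The Single-State Scenario}

The states $W_1,W_2,\ldots$ are IID according to $P_W$, and the channel
is memoryless with law $P_{Y|W,X_1,X_2}$. Encoder $k\in\{1,2\}$ has a
message $M_k$ that is uniform over $\{1,\ldots,\nu_k\}$. The two messages
and the state sequence are independent. At time $i$ the encoder sends
\[
X_{k,i}=f_{k,i}(M_k,W^{i-1}),
\]
and the receiver guesses both messages from $Y^n$. A pair $(R_1,R_2)$ is
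achievable if there are codes with $n^{-1}\log\nu_k\to R_k$ whose average
probability of error tends to zero. The capacity region $\Ccom$ is the
closure of the set of such pairs. By time sharing, it is convex.

\subsection{The Double-State Scenario}

Now the state is a pair $(S_1,S_2)$ of law $P_{S_1}P_{S_2}$, the channel
law is $P_{Y|S_1,S_2,X_1,X_2}$, and
\[
X_{k,i}=f_{k,i}(M_k,S_k^{i-1}).
\]
The other definitions are unchanged, and we write $\Cind$ for the
capacity region.

\section{The Single-State Scenario}

We begin by recalling the bound to be improved. For
$\set I\subseteq\{0,1,2\}$ we write $V_{\set I}=(V_j)_{j\in\set I}$ and
$V=(V_0,V_1,V_2)$, and likewise for other letters.

\begin{theorem}[\cite{LS11}, \cite{LS13}]\label{thm:LS}
The pair $(R_1,R_2)$ is in $\Ccom$ if, for some law
\begin{multline}\label{eq:LSlaw}
P_WP_UP_{X_1|U}P_{X_2|U}P_{Y|W,X_1,X_2}\\
\cdot P_{V_0|W}P_{V_1|W,X_1}P_{V_2|W,X_2}
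\end{multline}
and some $\tilde R_0,\tilde R_1,\tilde R_2\ge0$,
\begin{subequations}\label{eq:LS}
\begin{align}
R_1+\tilde R_1&\le I(X_1;Y,V|X_2,U)\\
R_2+\tilde R_2&\le I(X_2;Y,V|X_1,U)\\
R_1+R_2+\tilde R_1+\tilde R_2&\le I(X_1,X_2;Y,V|U)\\
R_1+R_2+\textstyle\sum_j\tilde R_j&\le I(X_1,X_2;Y,V)
\end{align}
\end{subequations}
and, for every nonempty $\set I\subseteq\{0,1,2\}$,
\begin{equation}\label{eq:LSwz}
\sum_{j\in\set I}\tilde R_j\ge
I(W,X_{\set I\setminus\{0\}};V_{\set I}|V_{\set I^c},Y).
\end{equation}
\end{theorem}

Let $\RLS$ be the closed convex hull of these pairs. In the underlying
scheme the encoders cooperate only in sending $V_0$, which cannot depend
on their inputs. This is wasteful when the inputs determine which small
part of a large state disturbs the channel. It would be better for the
encoders to offer the whole state to the channel together, and for each
to add its share of the instruction that picks out the relevant part.

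The new bound allows this. It involves three parties: Parties~1 and~2 are
the encoders, and Party~0 stands for what they do in common. Party~$j$
enters a channel use with a memory $A_j$. It picks a codeword symbol
$U_j$ before the transmission and a description symbol $V_j$ after it,
and it leaves with a memory $A_j'$. We call $U_j$ and $V_j$ its
\emph{labels} and put $L_j=(U_j,V_j)$. A variable $F'$ summarizes the
later channel uses for the receiver, and $F$ is the same summary with the
present use included.

\begin{definition}\label{def:adm}
A joint law on finite alphabets is \emph{admissible} if it is generated
by the following steps and satisfies \eqref{eq:stat}. Each draw depends
on earlier variables only through those named.
\begin{enumerate}
\item Draw $A=(A_0,A_1,A_2)$ according to some $P_A$.
\item Draw $U_0$ given $\Gamma_0=A_0$. For $k=1,2$, draw $U_k$ given
$\Gamma_k=(A_0,A_k,U_0)$, and let $X_k$ be a function of
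$(\Gamma_k,U_k)$.
\item Draw $W$ according to $P_W$, and then $Y$ according to
$P_{Y|W,X_1,X_2}$.
\item Draw $V_0$ given $\Lambda_0=(\Gamma_0,U_0,W)$. For $k=1,2$, draw
$V_k$ given $\Lambda_k=(\Gamma_k,U_k,V_0,W)$. For $j=0,1,2$, let $A_j'$
be a function of $(\Lambda_j,V_j)$.
\item Draw $F'$ given $A'$, and let $F=\phi(L,Y,F')$ for some function
$\phi$.
\end{enumerate}
The condition is
\begin{equation}\label{eq:stat}
P_{A,F}=P_{A',F'}.
\end{equation}
The law is \emph{memoryless} if $A,A',F,F'$ are deterministic.
\end{definition}

Condition \eqref{eq:stat} does not restrict the choices in Steps~2 and~4
or the choice of $\phi$, as long as $A'$ and $F'$ have the alphabets of
$A$ and $F$. One takes for $P_A$ a stationary law of the transition from
$A$ to $A'$. For $P_{F'|A'}$ one takes a fixed point of the affine map
$P_{F'|A'}\mapsto P_{F|A}$, which exists by Brouwer's theorem.

\begin{theorem}\label{thm:main}
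Given an admissible law, put
\[
h_j=H(U_j|\Gamma_j)+H(V_j|\Lambda_j),\qquad j=0,1,2.
\]
Then $\Ccom$ contains every pair $(R_1,R_2)$ satisfying
\begin{subequations}\label{eq:new}
\begin{align}
R_1&\le h_1-H(L_1|L_0,L_2,Y,F')\label{eq:new1}\\
R_2&\le h_2-H(L_2|L_0,L_1,Y,F')\label{eq:new2}\\
R_1+R_2&\le h_1+h_2-H(L_1,L_2|L_0,Y,F')\label{eq:new3}\\
R_1+R_2&\le h_0+h_1+h_2-H(L|Y,F').\label{eq:new4}
\end{align}
\end{subequations}
The closure of the union of these regions over all admissible laws, with
no bound on the sizes of the auxiliary alphabets, equals $\Ccom$.
\end{theorem}

The proof follows the examples. The four inequalities can be written as
\begin{equation}\label{eq:cut}
\sum_{k\in\set I\setminus\{0\}}R_k\le
\sum_{j\in\set I}h_j-H(L_{\set I}|L_{\set I^c},Y,F'),
\end{equation}
where $\set I$ is one of the four \emph{cuts} $\{1\}$, $\{2\}$,
$\{1,2\}$, $\{0,1,2\}$. Let $\Rml$ be the closed convex hull of the pairs
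that satisfy \eqref{eq:new} for some memoryless law.

\begin{remark}\label{rem:contain}
A pair that satisfies \eqref{eq:LS} and \eqref{eq:LSwz} also satisfies
\eqref{eq:new} for the memoryless law obtained from \eqref{eq:LSlaw} by
setting $(U_0,U_1,U_2)=(U,X_1,X_2)$. Hence $\RLS\subseteq\Rml$.
\end{remark}
\begin{IEEEproof}
Under \eqref{eq:LSlaw}, every cut $\set I$ satisfies
\begin{align*}
\textstyle\sum_{j\in\set I}H(U_j|\Gamma_j)&=H(U_{\set I}|U_{\set I^c}),\\
\textstyle\sum_{j\in\set I}H(V_j|\Lambda_j)&=
H(V_{\set I}|W,X_{\set I\setminus\{0\}},V_{\set I^c},Y).
\end{align*}
By the chain rule,
\[
H(L_{\set I}|L_{\set I^c},Y)\le
H(V_{\set I}|V_{\set I^c},Y)+H(U_{\set I}|U_{\set I^c},V,Y).
\]
The right-hand side (RHS) of \eqref{eq:cut} is therefore at least
\[
I(U_{\set I};Y,V|U_{\set I^c})
-I(W,X_{\set I\setminus\{0\}};V_{\set I}|V_{\set I^c},Y).
\]
By \eqref{eq:LS} and \eqref{eq:LSwz}, this is at least
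$\sum_{k\in\set I\setminus\{0\}}R_k$.
\end{IEEEproof}

The choice $U_0=X_2$, $U_1=X_1$, with $U_2,V_1,V_2$ deterministic, shows
that $\Rml$ also contains the pairs $(R_1,0)$ that \cite[Thm.~3]{ZS}
gives in the absence of a common message. To limit all these regions we
use the next lemma.

\begin{lemma}\label{lem:ml}
If \eqref{eq:new} holds for a memoryless law, then
\begin{subequations}\label{eq:ml}
\begin{align}
R_1+R_2&\le I(X_1,X_2;Y|L_0)\label{eq:ml1}\\
R_1+R_2&\le I(X_1,X_2,L_0;Y)-I(V_0;W|U_0).\label{eq:ml2}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
Given $U_0$, the three variables $U_1$, $U_2$, and $(V_0,W)$ are
independent. Together with Step~4 this gives
\[
h_1+h_2=H(U_1,U_2|L_0)+H(V_1,V_2|U_1,U_2,L_0,W,Y).
\]
Dropping $W$ from the last term shows that the RHS of \eqref{eq:new3} is
at most $I(U_1,U_2;Y|L_0)=I(X_1,X_2;Y|L_0)$. The RHS of \eqref{eq:new4}
is that of \eqref{eq:new3} plus $h_0-H(L_0|Y)$, and the latter equals
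$I(L_0;Y)-I(V_0;W|U_0)$.
\end{IEEEproof}

Our first example shows that even $\Rml$ can be larger than $\RLS$. The
gain comes from letting $V_0$ depend on $U_0$, as in \cite{ZS}.

\begin{example}\label{ex:switch}
The switch channel of \cite{LS13} has binary inputs, a state $W$ that is
uniform over $\{1,2\}$, and the output $Y=X_W$. Every pair in $\RLS$ has
$R_1+R_2<0.514$, whereas $\Rml$ contains a pair with $R_1+R_2=0.535$.
\end{example}
\begin{IEEEproof}
Fix a law of the form \eqref{eq:LSlaw}. Let $a_k=\Pr[X_k=1|U]$ and
$s=(a_1+a_2)/2=\Pr[Y=1|U]$, and put
\[
t=\E(1-2s)^2,\quad d=\Pr[X_1\ne X_2],\quad \eta=H(W|V_0).
\]
Then $d=\E[2s-2a_1a_2]\ge\E[2s-2s^2]=(1-t)/2$. Pinsker's inequality gives
$H(Y|U)\le1-\lambda t$, where $\lambda=1/(2\ln2)$. Since $(V_0,W)$ is
independent of $(U,X_1,X_2)$, we have $H(Y|X_1,X_2,L_0)=d\eta$ and
$I(V_0;W|U)=1-\eta$. Remark~\ref{rem:contain} and Lemma~\ref{lem:ml} thus
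bound $R_1+R_2$ by both $1-\lambda t-d\eta$ and $(1-d)\eta$. Averaging
with weights $1-d$ and $d$,
\[
R_1+R_2\le\frac{(1+t)(1-\lambda t)}{2}
\le\frac{(1+\lambda)^2}{8\lambda}<0.514.
\]

For the second claim, let $U_0$ take the values $0,1,*$ with
probabilities $0.36,0.36,0.28$. Let $U_k=X_k$, and let $V_1,V_2$ be
deterministic. If $U_0=*$, the inputs are independent fair bits and
$V_0=W$. Otherwise each input independently equals $U_0$ with probability
$0.85$, and $V_0$ is constant. The RHSs of \eqref{eq:new3} and
\eqref{eq:new4} are then
\begin{align*}
0.28+0.72\bigl(\Hb(0.15)-0.255\bigr)&>0.535,\\
1-0.72\cdot0.255-0.28&>0.535.
\end{align*}
Those of \eqref{eq:new1} and \eqref{eq:new2} are $I(X_1;Y|X_2,L_0)$ and
$I(X_2;Y|X_1,L_0)$. They are equal, and their sum is at least the RHS of
\eqref{eq:new3} because the inputs are independent given $L_0$. So
$R_1=R_2=0.2675$ satisfies \eqref{eq:new}.
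\end{IEEEproof}

Memory brings a far larger gain, even over multi-letter versions of
$\Rml$. The \emph{$\ell$-letter extension} of a channel has the state
$W^\ell$ and the output $Y^\ell$. Its $k$-th input is a strategy, i.e., a
list of $\ell$ maps, the $i$-th of which produces $X_{k,i}$ from
$W^{i-1}$. Let $\Rml^{(\ell)}$ be the region $\Rml$ of the extension,
scaled by $1/\ell$. In the next example the inputs select the noise, as
in \cite[Example~1]{LS11} and \cite[Example~2]{ZS}. We add a second link
that can repeat the selection, provided that the encoders cooperate.

\begin{example}\label{ex:selector}
Let $m\ge2$ be a power of two, let $\kappa=2\log m$, and let
$1/m\le\alpha\le1$. A \emph{table} is a function from
$\mathbb F_2^\kappa$ to $\mathbb F_2^m$. The inputs are
$X_k=(D_k,J_k,\Theta_k)$, where $D_k\in\mathbb F_2^m$,
$J_k\in\mathbb F_2^\kappa$, and $\Theta_k$ is a table. Put $D=D_1+D_2$
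and $J=J_1+J_2$.

With probability $1-\alpha$ the channel is \emph{idle}, and $W=Y=\star$.
Otherwise it is \emph{active}, and $W=(T,G)$, where $T$ is a uniform
table and $G$ is an independent uniform binary $\kappa\times m$ matrix.
The output is then $Y=(Y_1,Y_2)$, with
\[
Y_1=D+T(GD),\qquad
Y_2=\begin{cases}\Theta_1(J)&\text{if }\Theta_1=\Theta_2,\\
0&\text{otherwise.}\end{cases}
\]
For this channel
\begin{equation}\label{eq:selcap}
\Ccom=\{(R_1,R_2):R_1+R_2\le\alpha m\},
\end{equation}
and one admissible law yields the whole region. In contrast, for every
$\ell\ge1$, all the pairs in $\Rml^{(\ell)}$ satisfy
\begin{equation}\label{eq:selml}
R_1+R_2\le\alpha(4\log m+5)+2(\ell-1)\alpha^2m.
\end{equation}
\end{example}

Take $\alpha=m^{-2/3}$, fix $\ell$, and let $m$ grow. The sum-rate
capacity $m^{1/3}$ tends to infinity, while the RHS of \eqref{eq:selml}
tends to zero. By Remark~\ref{rem:contain}, this is the separation
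claimed in the introduction. Its proof rests on an estimate for one
active channel use.

\begin{lemma}\label{lem:active}
In Example~\ref{ex:selector}, condition on the channel being active. If
$X_1$, $X_2$, and $(V_0,W)$ are independent, then
\[
I(X_1,X_2;Y|V_0)\le2\kappa+3+\frac{I(V_0;W)}{2m}.
\]
\end{lemma}
\begin{IEEEproof}
The left-hand side is at most $H(Y_2)+I(D;Y_1|V_0)$. Let $\Xi$ equal
$\Theta_1$ if $\Theta_1=\Theta_2$, and a special symbol otherwise. By
Jensen's inequality and the Cauchy--Schwarz inequality,
\begin{align*}
H(\Xi)&\le2\log\sum_\xi\sqrt{P_\Xi(\xi)}\\
&\le2\log\Bigl(1+\sum_\theta
\sqrt{P_{\Theta_1}(\theta)P_{\Theta_2}(\theta)}\Bigr)\le2.
\end{align*}
Since $Y_2$ is a function of $(J,\Xi)$, we get $H(Y_2)\le\kappa+2$.

Call $d$ \emph{light} if $P_D(d)\le2^{-\kappa}$. Fewer than $2^\kappa$
values are not light. Let $D^*$ be $D$ with all the light values merged
into one, so that $H(D^*)\le\kappa$. Define
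\begin{align*}
\mu(g,j)&=\Pr[D\text{ is light and }gD=j],\\
\Delta(g,j)&=I(T(j);V_0|G=g)\in[0,m].
\end{align*}
Since $D^*$ determines $D$ unless $D$ is light,
\begin{align*}
I(D;Y_1|V_0)&\le\kappa+I(D;Y_1|V_0,D^*)\\
&\le\kappa+\sum_{d\text{ light}}P_D(d)\bigl(m-H(T(Gd)|V_0,G)\bigr)\\
&=\kappa+\E\sum_j\mu(G,j)\Delta(G,j).
\end{align*}
For $d\ne d'$ we have $\Pr[Gd=Gd']=2^{-\kappa}$, and hence
\[
\E\sum_j\mu(G,j)^2\le\sum_{d\text{ light}}P_D(d)^2+2^{-\kappa}
\le\frac2{m^2}.
\]
The entries of $T$ are independent given $G$, and hence
\[
\E\sum_j\Delta(G,j)\le I(T;V_0|G)\le I(V_0;W).
\]
Finally,
\[
\mu\Delta\le\frac{m^2\mu^2}{2}+\frac{\Delta^2}{2m^2}
\le\frac{m^2\mu^2}{2}+\frac{\Delta}{2m},
\]
so $I(D;Y_1|V_0)\le\kappa+1+I(V_0;W)/(2m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof for Example~\ref{ex:selector}]
The full-cooperation outer bound \cite{LS10a} states that $R_1+R_2$ is at
most the maximum of $I(X_1,X_2;Y)$ over input pairs that are independent
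of $W$. On an active channel $Y_1$ is independent of the inputs, and
$Y_2$ is a function of them with at most $2^m$ values. Hence
$R_1+R_2\le\alpha m$.

To attain this bound, let $U_1,U_2$ be uniform over $\mathbb F_2^m$,
independent of each other and of $A$. Let the other labels be
deterministic, and set
\[
X_k=(U_k,A_k,A_0),\qquad
A'=\begin{cases}A&\text{if idle,}\\
(T,GU_1,GU_2)&\text{if active.}\end{cases}
\]
Take for $P_A$ the law of $(T,GU_1,GU_2)$, so that $P_{A'}=P_A$. Let $F'$
be the table entry $A_0'(A_1'+A_2')$. Let $F=F'$ if $Y=\star$, and
$F=Y_2$ otherwise. In both cases $F=A_0(A_1+A_2)$, so \eqref{eq:stat}
holds. In words, the encoders keep presenting the last table and their
shares of the address until the next active use reads out the entry that
served as noise.

Here $h_0=0$ and $h_1=h_2=m$. On an active channel $Y_1+F'=U_1+U_2$. The
conditional entropies in \eqref{eq:new1} and \eqref{eq:new2} are thus at
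most $(1-\alpha)m$, and those in \eqref{eq:new3} and \eqref{eq:new4} are
at most $(2-\alpha)m$. All four RHSs are at least $\alpha m$, and
\eqref{eq:selcap} follows from Theorem~\ref{thm:main}.

To prove \eqref{eq:selml}, suppose that $(\ell R_1,\ell R_2)$ satisfies
\eqref{eq:new} for a memoryless law of the extension, with input
strategies $\bar X_1,\bar X_2$. By \eqref{eq:ml2},
\begin{equation}\label{eq:budget}
I(V_0;W^\ell|U_0)\le H(Y^\ell)\le4\ell\alpha m,
\end{equation}
because each output has entropy at most $\Hb(\alpha)+2\alpha m$, and
$\Hb(\alpha)\le\alpha\log(e/\alpha)\le2\alpha m$.

Let $E$ be the set of active times. It is a function of $W^\ell$ and also
of $Y^\ell$. Given $U_0$, the three variables $\bar X_1$, $\bar X_2$, and
$(V_0,W^\ell)$ are independent, so \eqref{eq:ml1} yields
\[
\ell(R_1+R_2)\le I(\bar X_1,\bar X_2;Y^\ell|V_0,U_0,E).
\]
We bound the RHS for each value of $(U_0,E)$.
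\begin{itemize}
\item If $E$ is empty, the mutual information is zero.
\item If $E=\{i\}$, all the earlier states are $\star$, so $X_{k,i}$ is a
function of $\bar X_k$ alone. Also, $W_i$ is uniform over the active
states, because $U_0$ is independent of $W^\ell$. Thus
Lemma~\ref{lem:active} applies.
\item If $|E|\ge2$, the mutual information is at most
$2m|E|\le2m|E|(|E|-1)$.
\end{itemize}
Now $\Pr[|E|=1]\le\ell\alpha$ and
$\E[|E|(|E|-1)]=\ell(\ell-1)\alpha^2$. Averaging gives
\begin{multline*}
\ell(R_1+R_2)\le\ell\alpha(2\kappa+3)+\frac{I(V_0;W^\ell|U_0,E)}{2m}\\
+2\ell(\ell-1)\alpha^2m.
\end{multline*}
Since $E$ is a function of $W^\ell$, \eqref{eq:budget} bounds the middle
term by $2\ell\alpha$. This gives \eqref{eq:selml}, which is preserved
under closed convex hulls.
\end{IEEEproof}

\medskip\noindent
\textbf{Achievability in Theorem~\ref{thm:main}:}
Fix an admissible law and a pair satisfying \eqref{eq:new}. We first
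chain $B$ rounds together. Draw $A^{(1)}$ according to $P_A$. For
$b=1,\ldots,B$, carry out Steps~2--4 starting from $A^{(b)}$ to produce
$L^{(b)}$, $Y^{(b)}$, and $A^{(b+1)}$. By \eqref{eq:stat}, every
$A^{(b)}$ has the law $P_A$. Put $\bar Y=(Y^{(1)},\ldots,Y^{(B)})$.

List the labels as $Z_1,\ldots,Z_{6B}$ in the order in which they are
drawn. Let $o(i)$ be the party that owns $Z_i$, let $K_i$ be the tuple
($\Gamma_{o(i)}$ or $\Lambda_{o(i)}$) given which it is drawn, and put
\[
\eta_i=H(Z_i|K_i),\qquad
\set A(i)=\bigl\{i'\le i:o(i')\in\{0,o(i)\}\bigr\}.
\]
Call $\set J\subseteq\{1,\ldots,6B\}$ \emph{closed} if it contains every
$i$ for which $\set A(i)$ meets $\set J$.

\begin{lemma}\label{lem:chain}
There is a constant $c$, independent of $B$, with the following property.
If $\set K\subseteq\{1,2\}$ is nonempty, and if $\set J$ is closed and
contains every $i$ with $o(i)\in\set K$, then
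\[
\sum_{i\in\set J}\eta_i-H(Z_{\set J}|Z_{\set J^c},\bar Y)
\ge B\sum_{k\in\set K}R_k-c.
\]
\end{lemma}
\begin{IEEEproof}
Draw $F^{(B+1)}$ given $A^{(B+1)}$ according to $P_{F'|A'}$, and define
\begin{equation}\label{eq:back}
F^{(b)}=\phi\bigl(L^{(b)},Y^{(b)},F^{(b+1)}\bigr),\quad b=B,\ldots,1.
\end{equation}
We claim that, given $A^{(b)}$, the variable $F^{(b)}$ has the
conditional law $P_{F'|A'}$ and is independent of the rounds before $b$.
This holds for $b=B+1$. Suppose it holds for $b+1$. Then the variables of
Round~$b$, together with $F^{(b+1)}$ and $F^{(b)}$, have the admissible
law, and given $A^{(b)}$ they are independent of the earlier rounds. By
\eqref{eq:stat} the claim holds for $b$. In particular, every
$(L^{(b)},Y^{(b)},F^{(b+1)})$ is distributed like $(L,Y,F')$.

Let $\set L$ and $\set F$ be the alphabets of $L$ and $F$. Revealing
$F^{(B+1)}$ and applying the chain rule backward,
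\begin{multline}\label{eq:chainrule}
H(Z_{\set J}|Z_{\set J^c},\bar Y)\le\log|\set F|\\
+\sum_{b=1}^BH\bigl(L^{(b)}\big|Z_{\set J^c},\bar Y,F^{(B+1)},
(L^{(b')})_{b'>b}\bigr).
\end{multline}
By \eqref{eq:back}, the conditioning in the $b$-th term determines
$F^{(b+1)}$.

Because $\set J$ is closed, it contains a final segment of the labels of
each party. So in all but at most three rounds, each party has both or
none of its labels in $\set J$. In such a round let $\set I$ be the set
of parties that have both. It contains $\set K$, and if it contains $0$,
then by closedness it is $\{0,1,2\}$. Thus $\set I$ is a cut. The round
contributes $\sum_{j\in\set I}h_j$ to $\sum_{i\in\set J}\eta_i$ and at
most $H(L_{\set I}|L_{\set I^c},Y,F')$ to \eqref{eq:chainrule}. By
\eqref{eq:cut}, the difference is at least $\sum_{k\in\set K}R_k$. In
each remaining round the difference is at least $-\log|\set L|$. We can
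therefore take $c=3(R_1+R_2)+3\log|\set L|+\log|\set F|$.
\end{IEEEproof}

Fix $\delta>0$, choose $B$ with $B\delta\ge c+2$, and put
$\gamma=1/(6B+1)$. The code has $B$ blocks of length $n$. Let
\[
\nu_k=\bigl\lfloor2^{nB\max\{R_k-\delta,0\}}\bigr\rfloor,\qquad
N_i=\bigl\lceil2^{n(\eta_i-\gamma)}\bigr\rceil.
\]
We analyze an ideal experiment and then show that the encoders can
imitate it.

\emph{The ideal experiment.} Run $n$ independent copies of the chain,
independently of the messages, with Round~$b$ of the copies forming
Block~$b$. Boldface letters denote the resulting $n$-sequences. Let $M_0$
be a constant, and define the \emph{checks}
\begin{equation}\label{eq:check}
C_i=\beta_i\bigl(M_{o(i)},\vect Z_{\set A(i)}\bigr),\qquad i=1,\ldots,6B.
\end{equation}
Here $\beta_i$ is a uniformly random function into $\{1,\ldots,N_i\}$.
These functions are independent of each other, of the messages, and of
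the chains.

Call $(\vect z,\bar{\vect y})$ \emph{typical} if it has positive
probability and, for every $\set J$,
\[
P(\vect z_{\set J}|\vect z_{\set J^c},\bar{\vect y})\ge
2^{-n(H(Z_{\set J}|Z_{\set J^c},\bar Y)+\gamma)}.
\]
By the law of large numbers, the true sequences are typical with
probability tending to one. The decoder knows $\bar{\vect Y}$, the
functions $\beta_i$, and the checks. It looks for a unique message pair
for which some $\vect z$ is typical with $\bar{\vect Y}$ and reproduces
all the checks.

Condition on the true messages and sequences, and consider a candidate
$(\tilde m_1,\tilde m_2,\vect z)$ for which
$\set K=\{k:\tilde m_k\ne M_k\}$ is nonempty. Let $\set J$ be the set of
those $i$ for which the candidate's argument of $\beta_i$ differs from
the true one. If $i'\in\set A(i)$, then the argument of $\beta_i$
determines that of $\beta_{i'}$. Hence $\set J$ is closed. It contains
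every $i$ with $o(i)\in\set K$, and
$\vect z_{\set J^c}=\vect Z_{\set J^c}$. The candidate reproduces the
checks with probability $\prod_{i\in\set J}N_i^{-1}$.

For given $\set K$ and $\set J$ there are at most
$2^{n(H(Z_{\set J}|Z_{\set J^c},\bar Y)+\gamma)}$ typical choices of
$\vect z$. Each $k\in\set K$ has $\nu_k\ge2$, and hence
$\nu_k\le2^{nB(R_k-\delta)}$. By Lemma~\ref{lem:chain} and the union
bound, the probability that some such candidate is accepted is at most
\[
2^{n(-B\delta+c+(6B+1)\gamma)}\le2^{-n}.
\]
The number of pairs $(\set K,\set J)$ does not depend on $n$, so the
probability of error tends to zero.

\emph{The actual code.} Draw in advance the functions $\beta_i$, the
initial memories $\vect A^{(1)}$, and \emph{independent uniform} checks
$C_i$, and reveal them to all the terminals. Party $o(i)$ draws
$\vect Z_i$ from the product law $p_i=P^n_{Z_i|K_i}(\cdot|\vect K_i)$
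conditioned on \eqref{eq:check}. If that event has probability zero, it
draws from $p_i$. Both encoders perform the draws of Party~0, using a
shared seed. Inputs and memories are computed symbol by symbol as in
Steps~2 and~4, and the decoder is unchanged.

Each party knows $\vect K_i$ and the other arguments of $\beta_i$ when it
draws $\vect Z_i$. The $U$-labels of a block are drawn before the block
and its $V$-labels after it. The inputs therefore depend only on the
states of earlier blocks.

In the ideal experiment we may equivalently draw $C_i$ first, from the
law $q_i$ that $p_i$ induces through \eqref{eq:check}, and then draw
$\vect Z_i$ from $p_i$ conditioned on \eqref{eq:check}. The two
experiments then differ only in that one uses $q_i$ and the other the
uniform law. Couple them step by step. Their total variation distance is
then at most $\sum_i\E\|q_i-\text{uniform}\|_1$, where the expectations
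refer to the ideal experiment.

If $\eta_i\le\gamma$, then $N_i=1$ and the $i$-th term is zero. Otherwise
we use the standard leftover-hash estimate. Discard from $p_i$ the
sequences of probability above $\tau=2^{-n(\eta_i-\gamma/2)}$. By the law
of large numbers, the expected discarded mass $\epsilon_n$ tends to zero.
In the ideal experiment $\beta_i$ is independent of $\vect K_i$ and of
its other arguments. Given these, the retained mass that it maps to any
one value has a mean that does not depend on the value, and a variance of
at most $\tau/N_i$. Thus
\[
\E\|q_i-\text{uniform}\|_1\le2\epsilon_n+\sqrt{N_i\tau}\to0.
\]

The probability of error of the actual code therefore also tends to zero.
The quantities drawn in advance and the seeds of all the draws are
independent of the messages, the states, and the channel noise. Fixing
their best values gives a deterministic code. Lengths that are not
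multiples of $B$ are handled by padding. Letting $\delta\downarrow0$
shows that $(R_1,R_2)\in\Ccom$. \hfill\IEEEQED

\medskip\noindent
\textbf{Tightness in Theorem~\ref{thm:main}:}
Consider one run of a code of length $n\ge2$. For $2\le q\le n$ put
\[
A[q]=\bigl((q,W^{q-1}),M_1,M_2\bigr),\qquad F[q]=(q,Y_q^n),
\]
and put $A[1]=(1,\emptyset,\emptyset)$ and $F[1]=1$. Let $Q$ be uniform
over $\{1,\ldots,n\}$ and independent of the run, and let $Q'$ be its
cyclic successor. Set
\begin{gather*}
(A,F)=(A[Q],F[Q]),\quad(A',F')=(A[Q'],F[Q']),\\
(W,X_1,X_2,Y)=(W_Q,X_{1,Q},X_{2,Q},Y_Q).
\end{gather*}
For $k=1,2$, let $U_k=M_k$ if $Q=1$ and $U_k=\emptyset$ otherwise. Let
the other labels be deterministic.

Steps~1--4 hold because the messages are independent and the encoders are
strictly causal. Step~5 holds because $Y_{q+1}^n$ is independent of $Y_q$
given $(M_1,M_2,W^q)$, and because $(Y,F')$ determines $F$. Since $Q'$ is
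also uniform and independent of the run, \eqref{eq:stat} holds. The law
is thus admissible.

We have $h_0=0$ and $h_k=n^{-1}\log\nu_k$. The variable $F'$ determines
$Q$, and the labels are random only when $Q=1$, in which case $(Y,F')$ is
equivalent to $Y^n$. The RHSs of \eqref{eq:new1} and \eqref{eq:new2} are
therefore $n^{-1}I(M_1;Y^n|M_2)$ and $n^{-1}I(M_2;Y^n|M_1)$, and the
other two are $n^{-1}I(M_1,M_2;Y^n)$. If $(R_1,R_2)$ is achievable and
$\delta>0$, then by Fano's inequality the rates $\max\{R_k-\delta,0\}$
satisfy \eqref{eq:new} for a long enough code. \hfill\IEEEQED

\section{The Double-State Scenario}

Li, Simeone, and Yener \cite{LSY} enlarged the bound of \cite{LS10b}.
Their region is the closed convex hull of the pairs that satisfy
\begin{subequations}\label{eq:LSY}
\begin{align}
R_1&\le I(X_1,V_1;Y|X_2,V_2)-r_1\label{eq:LSY1}\\
R_2&\le I(X_2,V_2;Y|X_1,V_1)-r_2\\
R_1+R_2&\le I(X_1,X_2,V_1,V_2;Y)-r_1-r_2\label{eq:LSY3}
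\end{align}
\end{subequations}
for some law
\[
P_{Y|S_1,S_2,X_1,X_2}\prod_{k=1}^2P_{S_k}P_{X_k}P_{V_k|S_k,X_k},
\]
where $r_k=I(V_k;S_k|X_k)$.

To adapt Definition~\ref{def:adm}, make all the variables of Party~0
deterministic, and replace $W$ by $(S_1,S_2)$ in Step~3 and by $S_k$ in
$\Lambda_k$. Then \eqref{eq:new4} coincides with \eqref{eq:new3}.

\begin{theorem}\label{thm:double}
The region $\Cind$ is the closure of the set of pairs that satisfy
\eqref{eq:new1}--\eqref{eq:new3} for some law that is admissible in this
sense, with finite auxiliary alphabets of unrestricted size.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:chain} and the random code carry over unchanged.
Encoder~$k$ now needs only the past of $S_k$ to know the tuples given
which its labels are drawn. For tightness, let Party~$k$ have the memory
$(q,M_k,S_k^{q-1})$ when $q\ge2$ and the memory $1$ when $q=1$. The rest
of that argument is the same.
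\end{IEEEproof}

For memoryless laws with $U_k=X_k$, the labels $L_1$ and $L_2$ are
independent and $h_k=H(L_k)-r_k$, so \eqref{eq:new} reduces to
\eqref{eq:LSY}. One bit of memory per encoder can do better.

\begin{example}\label{ex:adder}
Let $S_1,S_2$ be fair bits. Let $X_1=(D,J_1)$ and $X_2=J_2$, where
$D\in\{0,1,2\}$ and $J_1,J_2\in\{0,1\}$. The output is $Y=(Y_1,Y_2)$,
with
\[
Y_1=(D+S_1+S_2)\bmod3,\qquad Y_2=J_1+J_2\in\{0,1,2\}.
\]
Then
\[
\Cind=\{(R_1,R_2):R_2\le1,\;R_1+R_2\le\log3\},
\]
whereas \eqref{eq:LSY} forces $R_1\le\log3-1/4$.
\end{example}
\begin{IEEEproof}
The integer sum of two independent bits has entropy at most $3/2$, with
equality for fair bits. In any code the two inputs are independent, so
$H(Y^n)\le n(\log3+3/2)$. Conditioning each output on the earlier states
gives $H(Y^n|M_1,M_2)\ge3n/2$. Fano's inequality now yields
$R_1+R_2\le\log3$. Also $R_2\le1$, because $X_2$ is binary.

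Uniform inputs that ignore the states give the pair $(\log3-1,1)$. To
obtain $(\log3,0)$, let $U_1=D$ be uniform and let the other labels be
deterministic. Let $A_1,A_2$ be independent fair bits, and set
\[
J_k=A_k,\quad A_k'=S_k,\quad F'=A_1'+A_2',\quad F=Y_2.
\]
This law is admissible, $h_1=\log3$, $h_2=0$, and $(Y_1,F')$ determines
$U_1$. So $(\log3,0)$ satisfies \eqref{eq:new}. Time sharing gives the
rest of the region.

Now consider \eqref{eq:LSY}. If $S_2$ equals $1$ with probability $\pi$
given $(X_2,V_2)$, then $S_1+S_2$ has the conditional entropy
$1+\Hb(\pi)/2$. Hence
\[
H(Y|X_1,X_2,V_2)=(3-r_2)/2.
\]
Moreover $I(V_1;Y|X_1,X_2,V_2)\le r_1$, because $V_1$ is drawn given
$(S_1,X_1)$. Thus \eqref{eq:LSY1} and \eqref{eq:LSY3} imply
\begin{align*}
R_1&\le I(X_1;Y|X_2,V_2)\le\log3-(1-r_2)/2,\\
R_1&\le I(X_1,X_2,V_2;Y)-r_2\le\log3-r_2/2.
\end{align*}
The average of the two bounds is $\log3-1/4$.
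\end{IEEEproof}

\section{Summary}

Adding uncoded memory to the descriptions of the state yields an inner
bound for the finite-alphabet two-user MAC with a common strictly-causal
IID state. It contains the bound of \cite{LS11}, \cite{LS13}, whose
sum-rate can be arbitrarily small on channels of arbitrarily large
sum-rate capacity. The same construction strictly improves on \cite{LSY}
for two independent states.

Both new bounds exhaust the capacity region, up to closure, as the
auxiliary alphabets grow. We have not bounded the sizes that are needed,
and we do not claim that the regions can be computed for a general
channel.

\end{document}
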